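# Optimal fractional smoothness of the best response in the unconstrained reformulation of jointly convex generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Dreves and Kanzow characterized all solutions of a jointly convex generalized Nash equilibrium problem by an unconstrained optimization problem. It rests on a regularized best response that is extended beyond the common strategy set by a projection. This map is known to be Hölder continuous of order 1/2 under a Slater condition, and piecewise smooth for smooth data satisfying constant rank conditions. We ask how many derivatives it has under the Slater condition alone. For an arbitrary closed convex strategy set and costs with locally Lipschitz partial gradients, we show that it has, locally in $L^p$, every order of smoothness below $\min\{2/3,\,1/2+1/(2p)\}$. A single two-player game with infinitely differentiable costs and nonsmooth convex constraints shows that this exponent is optimal for all $p$. In particular, the map need not have bounded variation. A small change in the reformulation gives a best response with a full square-integrable derivative under the same assumptions.

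**Keywords** Generalized Nash equilibrium problem · Jointly convex · Optimization reformulation · Slater condition · Metric projection · Fractional Sobolev space

## 1 Introduction

We study generalized Nash equilibrium problems (GNEPs) with $N\ge2$ players. Player $\nu$ chooses a block $x^\nu\in\mathbb R^{n_\nu}$ of the vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and has a cost function $\theta_\nu:\mathbb R^n\to\mathbb R$. In the *jointly convex* case, a single convex set $X\subseteq\mathbb R^n$ determines all strategy spaces:

$$X_\nu(x^{-\nu}):=\{y^\nu\mid (y^\nu,x^{-\nu})\in X\},\qquad \Omega(x):=X_1(x^{-1})\times\cdots\times X_N(x^{-N}).$$

A point $x\in X$ is a *solution* if each $x^\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ over $X_\nu(x^{-\nu})$. The following conditions are in force throughout.

**Assumption 1.1**

(a) Each $\theta_\nu$ is continuous, and it is convex and differentiable in $x^\nu$. The partial gradient $\nabla_{x^\nu}\theta_\nu$ is locally Lipschitz on $\mathbb R^n$.

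(b) $X=\{x\mid g(x)\le0\}$ is nonempty, where $g:\mathbb R^n\to\mathbb R^m$ has convex components.

No differentiability of $g$ is required, so every nonempty closed convex set is admissible.

Building on von Heusinger and Kanzow [7], Dreves and Kanzow [3] constructed a function on $\mathbb R^n$ whose zeros are exactly the solutions. Its main ingredient is a regularized best response $\bar y_\alpha(x)$. The costs are evaluated at $x$, but the strategy spaces are taken at the projection of $x$ onto $X$, so that they are never empty. In [3], $\bar y_\alpha$ is shown to be continuous under a Slater condition. It is also shown to be piecewise continuously differentiable for twice continuously differentiable data under constant rank conditions. The latter result follows the approach of Ralph and Dempe [9], and it was extended to player convex games in [4]. Differentiability of the optimal value in the constrained reformulation is studied in [6].

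There is a wide gap between these two statements. Without a constant rank condition, solutions of strongly convex parametric programs need not be Lipschitz continuous [10]; see [8] for a recent account. The general estimate available for moving convex sets is Hölder continuity of order $1/2$ [2, 13]. The projection is a second source of difficulty, since it need not even be directionally differentiable [12]. We therefore ask: *how many derivatives does $\bar y_\alpha$ have under the Slater condition alone?*

Measured in $L^p$, the answer is

$$\gamma_p:=\min\Big\{\frac23,\ \frac12+\frac1{2p}\Big\},\qquad 1\le p\le\infty. \tag{1}$$

For every finite $p$, this exceeds the order $1/2$ given by the Hölder estimate. To our knowledge, neither this exponent nor the possible failure of bounded variation has been observed before.

Section 2 recalls the reformulation and derives a basic inequality. Section 3 proves that $\bar y_\alpha$ has every order of smoothness below $\gamma_p$ where the Slater condition holds. Section 4 shows that no higher order is possible in general. The example combines a strategy set that is not semialgebraic with costs that couple the players. Section 5 shows that both features are needed, and it modifies the reformulation so that a full derivative is retained. Section 6 contains final remarks.

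*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and vol the Lebesgue measure. $P$ is the Euclidean projection onto $X$, and $\Delta_hu(x):=u(x+h)-u(x)$. Cubes are closed and parallel to the axes. For $0<\gamma<1$ and $p<\infty$, a continuous map $u$ belongs to $W^{\gamma,p}_{\rm loc}$ if $\|u(x)-u(x')\|^p/\|x-x'\|^{n+\gamma p}$ is locally integrable in $(x,x')$.

## 2 The unconstrained reformulation and a basic inequality

For $\alpha>0$, the regularized Nikaido-Isoda function is

$$\Psi_\alpha(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x^\nu,x^{-\nu})-\theta_\nu(y^\nu,x^{-\nu})\big]-\frac\alpha2\|x-y\|^2 .$$

Following [3, Definition 2.3], let $\bar y_\alpha(x)$ be the unique maximizer of $\Psi_\alpha(x,\cdot)$ over $\Omega(P(x))$, and let $\bar V_\alpha(x)$ be the maximum. For $0<\alpha<\beta$, the function $\bar V_\alpha-\bar V_\beta$ is nonnegative and vanishes exactly at the solutions [3, Theorem 2.5]. A point $x\in X$ is a solution if and only if $x=\bar y_\alpha(x)$ [3, Theorem 2.1].

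The set $\Omega(x)$ satisfies the *Slater condition* if there is $\hat y$ with $g(\hat y^\nu,x^{-\nu})<0$ for all $\nu$. Define the open sets

$$D_\nu:=\operatorname{int}\{z\in\mathbb R^{n-n_\nu}\mid X_\nu(z)\ne\emptyset\},\qquad U:=\{x\mid P(x)^{-\nu}\in D_\nu\text{ for all }\nu\}.$$

Since $g$ is continuous, $U$ contains every $x$ for which $\Omega(P(x))$ satisfies the Slater condition. All our smoothness results are stated on $U$.

We separate the two roles of $x$ by setting

$$Y^\nu(x,z):=\arg\min_{y\in X_\nu(z)}\Big[\theta_\nu(y,x^{-\nu})+\frac\alpha2\|y-x^\nu\|^2\Big].$$

Then $\bar y^\nu_\alpha(x)=Y^\nu(x,P(x)^{-\nu})$. The next lemma comes from the monotonicity of the normal cone to $X$.

**Lemma 2.1** *Fix $\nu$ and compact sets $B\subseteq\mathbb R^n$, $E\subseteq D_\nu$. There are $L,M>0$ and a Borel map $\xi:B\times E\to\mathbb R^{n-n_\nu}$ with $\|\xi\|\le M$ such that, on $B\times E$,*

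$$\|Y^\nu(x,z)-Y^\nu(x',z')\|^2\le\langle\xi(x,z)-\xi(x',z'),z-z'\rangle+L^2\|x-x'\|^2. \tag{2}$$

*Proof* The map $G(x,y):=\nabla_{x^\nu}\theta_\nu(y,x^{-\nu})+\alpha(y-x^\nu)$ is locally Lipschitz, and it is strongly monotone in $y$ with modulus $\alpha$.

Choose $\delta>0$ such that the closed $\delta$-neighbourhood of $E$ lies in $D_\nu$. This neighbourhood is contained in the convex hull of finitely many points of $D_\nu$. By convexity of $X$, there is therefore an $R$ such that $X_\nu(z)$ contains a point $\hat y(z)$ of norm at most $R$ for every $z$ in the neighbourhood.

Let $(x,z)\in B\times E$ and $y:=Y^\nu(x,z)$. Optimality and strong monotonicity give $\alpha\|y-\hat y(z)\|\le\|G(x,\hat y(z))\|$. Hence $y$ and $G(x,y)$ are bounded uniformly on $B\times E$.

The convex function $z'\mapsto\inf\{\langle G(x,y),y'-y\rangle\mid y'\in X_\nu(z')\}$ vanishes at $z$, which is an interior point of its domain. It thus has a subgradient $\zeta$ at $z$ [11, Theorems 7.2 and 23.4], that is,

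$$\langle G(x,y),y'-y\rangle\ge\langle\zeta,z'-z\rangle\quad\text{for all }(y',z')\in X. \tag{3}$$

Let $\zeta(x,z)$ be the vector of least norm satisfying (3). Testing with $\|z'-z\|=\delta$ and $y'=\hat y(z')$ gives $\delta\|\zeta\|\le\|G(x,y)\|(R+\|y\|)$, so $\zeta$ is bounded.

Now let $y':=Y^\nu(x',z')$ and add the two corresponding inequalities (3). With a Lipschitz constant $L_0>0$ of $G$ on the relevant bounded set,

$$\begin{aligned}\langle\zeta(x,z)-\zeta(x',z'),z-z'\rangle&\ge\langle G(x,y)-G(x',y'),y-y'\rangle\\&\ge\frac\alpha2\|y-y'\|^2-\frac{L_0^2}{2\alpha}\|x-x'\|^2.\end{aligned}$$

This is (2) with $\xi:=2\zeta/\alpha$ and $L:=L_0/\alpha$.

In particular, $Y^\nu$ is continuous, so the solution set of (3) has a closed graph in $(x,z,\zeta)$. Consequently $\|\zeta(\cdot)\|$ is lower semicontinuous, and $\zeta(\cdot)$ has a Borel graph. Hence $\xi$ is a Borel map. □

## 3 Smoothness properties under the Slater condition

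Our aim is to show the following:

- If $x^{-\nu}$ is frozen in the cost of player $\nu$, the squared derivative of the best response has mean $O(1/\rho)$ on a cube of side $\rho$.
- Freezing causes an error $O(\rho)$, and balancing the two estimates gives the exponent (1).

For the first statement, we bound the squared derivative by a divergence. A similar device shows that monotone maps have locally bounded variation, see [1]. Here it has to survive composition with $P$. It does so because the Jacobian $A$ of $P$ is symmetric and satisfies $A^2\preceq A$.

Write $\pi_\nu(x):=(x^\nu,P(x)^{-\nu})$.

**Lemma 3.1** *Let $Q\subseteq\mathbb R^n$ be a cube of side $\rho$. Let $u$ and $T$ be Borel maps of $(q,z)\in\mathbb R^{n_\nu}\times\mathbb R^{n-n_\nu}$, defined on an open neighbourhood of $\pi_\nu(Q)$, with $\|T\|\le M$ and*

$$\|u(q,z)-u(q',z')\|^2\le\langle T(q,z)-T(q',z'),z-z'\rangle+L^2\|q-q'\|^2. \tag{4}$$

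*Then $u\circ\pi_\nu\in W^{1,2}(\operatorname{int}Q)$ and*

$$\int_Q\|D(u\circ\pi_\nu)\|_F^2\,dx\le4nM\rho^{n-1}+2nL^2\rho^n .$$

*Proof* By (4), $u$ is continuous. By Jensen's inequality, mollifying $u$ and $T$ with the same nonnegative kernel preserves (4) near $\pi_\nu(Q)$. It also preserves the bound on $T$. The mollified compositions converge uniformly on $Q$. By weak compactness in $W^{1,2}$, we may therefore assume that $u$ and $T$ are smooth. Then (4) gives

$$\|D_qu\|\le L,\qquad (D_zu)^TD_zu\preceq S:=\tfrac12\big(D_zT+(D_zT)^T\big).$$

The projection is the gradient of the convex function $\frac12\|x\|^2-\frac12\operatorname{dist}(x,X)^2$, and it is nonexpansive. Hence, for almost every $x$, the matrix $A:=DP(x)$ is symmetric with $0\preceq A\preceq I$. Let $J$ be the matrix with $Jx=x^{-\nu}$. The chain rule yields

$$\|D(u\circ\pi_\nu)\|_F^2\le2nL^2+2\|D_zu\,JA\|_F^2.$$

Since $0\preceq JA^2J^T\preceq JAJ^T$, we have

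$$\|D_zu\,JA\|_F^2\le\operatorname{tr}(S\,JAJ^T)=\operatorname{tr}(D_zT\,JAJ^T)=\operatorname{div}_{x^{-\nu}}(T\circ\pi_\nu).$$

The right-hand side is a sum of at most $n$ partial derivatives of Lipschitz functions bounded by $M$. The integral of each over $Q$ is at most $2M\rho^{n-1}$. □

We can now prove the main estimate.

**Theorem 3.2** *Suppose that Assumption 1.1 holds, and let $K\subseteq U$ be compact. There are $C,h_0>0$ such that, for all $h$ with $\|h\|\le h_0$:*

(a) *$\|\Delta_h\bar y_\alpha(x)\|\le C\|h\|^{1/2}$ for all $x\in K$.*

(b) *For all $\varepsilon>0$,*

$$\operatorname{vol}\{x\in K\mid\|\Delta_h\bar y_\alpha(x)\|>\varepsilon\}\le C\,\frac{\|h\|^2}{\varepsilon^3}.$$

*Proof* It suffices to treat one block $\bar y_\alpha^\nu$. Choose $\delta\in(0,1]$ such that the closed $\delta$-neighbourhood $K'$ of $K$ lies in $U$. Apply Lemma 2.1 with a cube $B$ containing $K'$ in its interior and a compact neighbourhood $E\subseteq D_\nu$ of $P(K')^{-\nu}$. Statement (a), which is the classical Hölder estimate, follows directly from (2). We prove (b) in two steps.

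*Step 1: Here we choose the scale.* Put

$$\rho:=\frac{\varepsilon}{8\sqrt nL},\qquad\rho_0:=\frac{\delta}{2\sqrt n}.$$

By (a), we can take $h_0\le\rho_0$ so small that the set in (b) is empty whenever $\rho>\rho_0$. If $\rho<\|h\|\le1$, then $\|h\|^2/\varepsilon^3\ge(8\sqrt nL)^{-3}$, and (b) holds because $K$ has finite volume. We may thus assume $\|h\|\le\rho\le\rho_0$.

*Step 2: Here we freeze the rivals' variables in the cost.* Consider a grid of cubes of side $\rho$, and let $Q$ be a grid cube that meets $K$. The concentric cube $3Q$ of side $3\rho$ lies in $K'$. In particular, there are at most $\operatorname{vol}(K')\rho^{-n}$ such cubes. With $c$ the centre of $Q$, define

$$u_Q(x):=Y^\nu\big((x^\nu,c^{-\nu}),P(x)^{-\nu}\big).$$

By (2) with $z=z'$,

$$\|\bar y_\alpha^\nu(x)-u_Q(x)\|\le2\sqrt nL\rho=\varepsilon/4\qquad(x\in3Q).$$

Hence $\|\Delta_h\bar y^\nu_\alpha(x)\|>\varepsilon$ implies $\|\Delta_hu_Q(x)\|>\varepsilon/2$ for $x\in Q$.

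Lemma 3.1 applies on $3Q$ with $u(q,z)=Y^\nu((q,c^{-\nu}),z)$ and $T(q,z)=\xi((q,c^{-\nu}),z)$. It gives

$$\int_Q\|\Delta_hu_Q\|^2\,dx\le\|h\|^2\int_{3Q}\|Du_Q\|_F^2\,dx\le C_1\|h\|^2\rho^{n-1},$$

with $C_1$ independent of $Q$ and $\rho$. By Chebyshev's inequality and summation over the cubes, the volume in (b) is at most $4C_1\operatorname{vol}(K')\|h\|^2/(\varepsilon^2\rho)$. Since $\rho$ is a fixed multiple of $\varepsilon$, this proves (b). □

**Corollary 3.3** *Suppose that Assumption 1.1 holds, and let $K\subseteq U$ be compact. As $h\to0$,*

$$\|\Delta_h\bar y_\alpha\|_{L^p(K)}=\begin{cases}O(\|h\|^{\gamma_p}),&p\in[1,\infty],\ p\ne3,\\[2pt] O\big(\|h\|^{2/3}\,\big|\log\|h\|\big|^{1/3}\big),&p=3.\end{cases}$$

*In particular, $\bar y_\alpha\in W^{\gamma,p}_{\rm loc}(U)$ whenever $1\le p<\infty$ and $0<\gamma<\gamma_p$.*

*Proof* The case $p=\infty$ is Theorem 3.2 (a). For finite $p$, the theorem gives

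$$\int_K\|\Delta_h\bar y_\alpha\|^p\,dx\le\int_0^{C\|h\|^{1/2}}p\,\varepsilon^{p-1}\min\{\operatorname{vol}K,\ C\|h\|^2\varepsilon^{-3}\}\,d\varepsilon .$$

Split the integral at $\varepsilon=\|h\|^{2/3}$. The result is $O(\|h\|^{2p/3})$ for $p<3$, $O(\|h\|^2\,|\log\|h\||)$ for $p=3$, and $O(\|h\|^{(p+1)/2})$ for $p>3$. Integration against $\|h\|^{-n-\gamma p}\,dh$ near $h=0$ gives the last statement. □

## 4 Optimality of the exponents

We now show that the loss incurred by freezing is real. The idea is to let $X$ have a rounded edge with fine ripples. The projection turns ripples into oscillations of size $a^2$ in one variable of player 2. A kink in another constraint amplifies them to oscillations of size $a$ in the response of player 1. The cost is tuned so that this response stays on the kink for all $x$ in a cube whose size does not depend on $a$.

**Theorem 4.1** *Let $\alpha>0$, and let $\omega:(0,1)\to(0,\infty)$ satisfy $\omega(\tau)\to0$ as $\tau\downarrow0$. There is a game with $N=2$, $n_1=n_2=2$ and $C^\infty$ costs that satisfies Assumption 1.1 and has the following properties:*

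(a) *$\Omega(x)$ satisfies the Slater condition for every $x\in\mathbb R^4$, so $U=\mathbb R^4$.*

(b) *There is a compact set $K$ such that, for every $p\in[1,\infty]$,*

$$\limsup_{\tau\downarrow0}\frac{\|\Delta_{\tau e_4}\bar y_\alpha\|_{L^p(K)}}{\omega(\tau)\,\tau^{\gamma_p}}=\infty ,$$

*where $e_4$ is the fourth unit vector.*

*Proof* We write points of $X$ as $(w,r,s,t)$. Player 1 controls $(w,r)$ and player 2 controls $(s,t)$.

The construction uses $t_j:=2^{-j}$ and numbers $0<a_j\le t_j^2/48$ for $j\ge j_0$. Three further smallness conditions, (S1)–(S3), will be imposed on each $a_j$. All terms $o(1)$ refer to $j\to\infty$ and are uniform in the points considered and in the choice of the $a_i$. We take $j_0\ge24$ large enough for the estimates below.

*Step 1: Here we define the strategy set.* Put

$$m_j:=\begin{cases}(2a_j)^{-1/2},&j\text{ even},\\ j,&j\text{ odd},\end{cases}\qquad\eta_j:=a_jm_j^2 .$$

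Then $m_j\ge j$ and $a_j\le\eta_j\le1/2$. Let $b_j$ be the 1-periodic function that rises linearly from $-1/8$ to $1/8$ on $[0,\eta_j]$ and falls linearly back on $[\eta_j,1]$. It has mean zero, so $\hat b_j(\varphi):=\int_0^\varphi b_j$ satisfies $|\hat b_j|\le1/8$. Moreover, $b_j'\ge-1/2$ and $|\eta_jb_j'|\le1/4$.

For $\sigma\in[1/2,3/2]$ and $t\in\mathbb R$, let

$$k_j(\sigma,t):=\tfrac12a_j\sigma^2+a_j^3\,\hat b_j(\varphi),\qquad\varphi:=\frac{\sigma+m_jt}{a_j}.$$

This function has the Lipschitz gradient

$$\partial_\sigma k_j=a_j\sigma+a_j^2b_j(\varphi),\qquad\partial_tk_j=a_j^2m_jb_j(\varphi).$$

Consequently, with second derivatives understood almost everywhere,

$$|k_j|\le2a_j,\quad|\partial_tk_j|\le a_j^{3/2},\quad\partial_{\sigma\sigma}k_j\ge0,\quad|\partial_{tt}k_j|\le\frac14,\quad|\partial_{\sigma t}k_j|\le\frac1{4m_j}. \tag{5}$$

Let $I_j:=[7t_j/8,9t_j/8]$. Choose smooth functions $\chi_j:\mathbb R\to[0,1]$ that equal 1 near $I_j$ and have support in $(3t_j/4,5t_j/4)$. These supports are pairwise disjoint. We require

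$$2a_j\big(\|\chi_j'\|_\infty+\|\chi_j''\|_\infty\big)\le3/4, \tag{S1}$$

so that $|\partial_{tt}(\chi_jk_j)|\le1$. The series $k(\sigma,t):=\sum_j\chi_j(t)k_j(\sigma,t)$ converges uniformly. Considering its partial sums shows that $t^2/2-k(\sigma,t)$ is convex in $t$. Thus

$$f(s,t):=\max_{1/2\le\sigma\le3/2}\big[\sigma s-k(\sigma,t)\big]+\frac{t^2}2,$$

$$\psi(w,s,t):=4s+\sup_{i\ge j_0}\big[2t_it-t_i^2+3|s-a_iw|\big]$$

are finite convex functions. Define

$$X:=\{(w,r,s,t)\mid f(s,t)-w\le0,\ \ \psi(w,s,t)-r\le0\}.$$

Player 1 can make both inequalities strict by taking first $w$ and then $r$ large. Player 2 can do so by taking $t=0$ and $s$ very negative, since $f(s,0)=s/2$ and $\psi(w,s,0)\le s+3|w|$ for $s<0$. This proves (a). We also note that

$$|\psi(w,s,t)|\le7|s|+t^2+3|w|. \tag{6}$$

*Step 2: Here we compute the projection.* Let $R_j$ be the set of all $(\sigma,\lambda,t,r)$ with

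$$|\sigma-1|,\ |\lambda-2|,\ |t-t_j|,\ |r-2|\le t_j/8 .$$

For such a point, put $s:=\partial_\sigma k_j(\sigma,t)$. Since $t\in I_j$ and $k_j$ is convex in $\sigma$, the maximum defining $f(s,t)$ is attained at $\sigma$. Hence $f(s,t)=\sigma s-k_j+t^2/2$, and $(\sigma,t-\partial_tk_j)$ is a subgradient of $f$ at $(s,t)$. It follows that

$$\Phi_j(\sigma,\lambda,t,r):=\big(f(s,t)-\lambda,\ r,\ s+\lambda\sigma,\ t+\lambda(t-\partial_tk_j)\big) \tag{7}$$

has the projection $(f(s,t),r,s,t)$ onto the set defined by the first constraint alone. By (6), $\psi(f(s,t),s,t)=o(1)<r$. So this point is also the projection onto $X$.

We compare $\Phi_j$ with

$$\Phi(\sigma,\lambda,t,r):=\big(t^2/2-\lambda,\ r,\ \lambda\sigma,\ (1+\lambda)t\big).$$

On $R_j$,

$$\Phi_j-\Phi=(\sigma s-k_j,\ 0,\ s,\ -\lambda\partial_tk_j)=a_j\big[(\tfrac12,0,1,0)+o(1)\big]. \tag{8}$$

The map $\Phi$ is a diffeomorphism near $(1,2,0,2)$. Let $Q_j(\kappa)$ be the cube with centre $\Phi(1,2,t_j,2)$ and side $2\kappa\rho_j$. Here $\rho_j\in(0,1)$ is chosen, *independently of $a_j$*, so that $Q_j(3)\subseteq\Phi(R_j)$. We require

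$$2a_j\le\rho_j. \tag{S2}$$

For $x\in Q_j(2)$, the continuous map $v\mapsto x-(\Phi_j-\Phi)(\Phi^{-1}(v))$ sends $Q_j(3)$ into itself. By Brouwer's theorem it has a fixed point, so $x\in\Phi_j(R_j)$.

The parameters belonging to $x\in Q_j(2)$ can be read off from the projection:

$$r=x_2,\qquad t=P(x)_4,\qquad\lambda=P(x)_1-x_1,\qquad\lambda\sigma=x_3-P(x)_3 .$$

Both $P$ and $I-P$ are nonexpansive. Hence $t$, $\lambda$ and $\lambda\sigma$ are 1-Lipschitz functions of $x\in Q_j(2)$, and $\sigma$ is 2-Lipschitz.

*Step 3: Here we define the costs.* Near $(1,2,0)$, let

$$H(w,x_3,x_4):=-\frac{x_3}{w}+\frac12\Big(\frac{wx_4}{w+x_3}\Big)^2 .$$

Then

$$H(\sigma,\lambda\sigma,(1+\lambda)t)=t^2/2-\lambda,\qquad\nabla H(1,2,0)=(2,-1,0). \tag{9}$$

There is a function $\Theta\in C^\infty(\mathbb R^3)$, convex in $w$, with $\partial_w\Theta=H-w$ near $(1,2,0)$. To obtain it, take a smooth cutoff function $\chi\ge0$ that equals 1 near $(1,2,0)$ and is supported where $\partial_wH>1$. Then integrate $\partial_{ww}\Theta=\chi\,(\partial_wH-1)$, starting from $\Theta=0$ and $\partial_w\Theta=\chi\,(H-1)$ on the plane $w=1$. Set

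$$\theta_1(x):=\alpha\big(\Theta(x_1,x_3,x_4)+4x_2\big),\qquad\theta_2(x):=0 .$$

*Step 4: Here we compute the best response.* Let $x\in Q_j(2)$, with $\sigma,\lambda,s,t,\varphi$ as above. We claim that the first component of $\bar y_\alpha(x)$ is

$$w^*(x):=\frac s{a_j}=\sigma+a_jb_j(\varphi). \tag{10}$$

Player 1 minimizes the strongly convex function

$$\Theta(w,x_3,x_4)+4r'+\tfrac12(w-x_1)^2+\tfrac12(r'-x_2)^2$$

over $(w,r')$, subject to $w\ge f(s,t)$ and $r'\ge\psi(w,s,t)$. We verify the KKT conditions at $(w^*,r^*)$, where $r^*:=\psi(w^*,s,t)$. The first constraint is inactive, because $w^*=1+o(1)$ and $f(s,t)=o(1)$.

At $(w^*,s,t)$, the $i$th term in the supremum defining $\psi$ equals

$$t^2-(t-t_i)^2+3|a_j-a_i|\,w^*.$$

For $i\ne j$, put $d:=\max\{t_i,t_j\}$. Then $|t-t_j|\le d/8$ and $|t-t_i|\ge3d/8$, so

$$(t-t_i)^2-(t-t_j)^2\ge d^2/8\ge3|a_j-a_i|\,w^*.$$

Thus the $j$th term attains the supremum. This has two consequences:

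$$[-3a_j,3a_j]\subseteq\partial_w\psi(w^*,s,t),\qquad r^*=4s+t^2-(t-t_j)^2=o(1).$$

Stationarity in $r'$ determines the multiplier $\mu:=4+r^*-x_2=2+o(1)$ of the second constraint, so $\mu\ge1$. Stationarity in $w$ requires

$$x_1-H(w^*,x_3,x_4)\in\mu\,\partial_w\psi(w^*,s,t).$$

By (8), (9) and (10),

$$x_1-H(w^*,x_3,x_4)=a_j\big(\tfrac32-2b_j(\varphi)+o(1)\big)\in[-3a_j,3a_j].$$

This proves the claim.

*Step 5: Here we show that the best response oscillates.* Let $x$ and $x+\tau e_4$ lie in $Q_j(2)$, with $\tau>0$, and let $\Delta$ denote the increment between them. Since $P$ is monotone and nonexpansive, $0\le\Delta t\le\tau$. Take increments in the last component of (7). Using (5), $|\Delta\lambda|\le\tau$, $|\Delta\sigma|\le2\tau$ and $t-\partial_tk_j=o(1)$, we obtain

$$\tau\le\big(1+\tfrac54\lambda\big)\Delta t+o(1)\,\tau .$$

Hence $\Delta t\ge\tau/4$. Since $m_j\ge24$, it follows that

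$$\frac{m_j}{6a_j}\,\tau\le\Delta\varphi\le\frac{2m_j}{a_j}\,\tau . \tag{11}$$

Put $\tau_j:=a_j^2m_j/4$, so that $\tau_j\le a_j^{3/2}\le\rho_j$, and define

$$Z_j:=\{x\in Q_j(1)\mid\varphi(x)\in\mathbb Z+[0,\eta_j/2]\}.$$

For $x\in Z_j$ and $\tau=\tau_j$, (11) gives $\eta_j/24\le\Delta\varphi\le\eta_j/2$. Both values of $\varphi$ therefore lie in the same rising piece of $b_j$, whose slope is $1/(4\eta_j)$. By (10),

$$\Delta_{\tau_je_4}w^*(x)\ge\frac{a_j}{96}-2\tau_j\ge\frac{a_j}{100}\qquad(x\in Z_j). \tag{12}$$

Consider a segment crossing $Q_j(1)$ in direction $e_4$. By (11) and (S2), $\varphi$ increases along it by at least $m_j\rho_j/(3a_j)\ge16$. It thus runs through at least $m_j\rho_j/(6a_j)$ intervals $[l,l+\eta_j/2]$ with $l\in\mathbb Z$. Each of them has a preimage of length at least $\eta_ja_j/(4m_j)$. Fubini's theorem gives

$$\operatorname{vol}Z_j\ge(2\rho_j)^3\,\frac{\rho_j\eta_j}{24}=\frac{\rho_j^4\eta_j}3 . \tag{13}$$

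*Step 6: Here we verify* (b). Let $K$ be a compact set containing all cubes $Q_j(2)$. By (12) and (13),

$$\|\Delta_{\tau_je_4}\bar y_\alpha\|_{L^p(K)}\ge\frac{\rho_j^4}{300}\,a_j\eta_j^{1/p}\qquad(1\le p\le\infty).$$

For even $j$ we have $\eta_j=1/2$, so $a_j\eta_j^{1/p}\ge\tau_j^{2/3}/2$. For odd $j$ we have $\eta_j\ge a_j\ge(\tau_j/j)^{1/2}$, so $a_j\eta_j^{1/p}\ge\tau_j^{1/2+1/(2p)}/j$.

Since $\rho_j$ does not depend on $a_j$, and $\tau_j\le a_j$, we may finally take $a_j$ so small that

$$\omega(\tau_j)\le\rho_j^4/j^2 . \tag{S3}$$

The quotient in (b) at $\tau=\tau_j$ is then at least $j/300$. This holds along the even indices if $p\le3$ and along the odd indices if $p\ge3$. □

**Corollary 4.2** *For every $\alpha>0$ there is a game with $C^\infty$ costs, satisfying Assumption 1.1 and the Slater condition everywhere, for which $\bar y_\alpha\notin W^{\gamma,p}_{\rm loc}$ whenever $1\le p<\infty$ and $\gamma_p<\gamma<1$. Moreover, $\bar y_\alpha$ does not have locally bounded variation.*

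*Proof* Take $\omega(\tau)=1/\log(1/\tau)$ in Theorem 4.1. Membership in $W^{\gamma,p}_{\rm loc}$ would imply $\|\Delta_h\bar y_\alpha\|_{L^p(K)}=O(\|h\|^\gamma)$. Locally bounded variation would imply $\|\Delta_h\bar y_\alpha\|_{L^1(K)}=O(\|h\|)$. Both contradict Theorem 4.1 (b). □

## 5 Recovering a full derivative

The preceding proofs locate the source of the loss: player $\nu$ sees the rivals at $x^{-\nu}$ in the cost, but at $P(x)^{-\nu}$ in the constraints. This suggests using the projected point in both places.

**Definition 5.1** Let

$$\tilde\Psi_\alpha(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x^\nu,P(x)^{-\nu})-\theta_\nu(y^\nu,P(x)^{-\nu})\big]-\frac\alpha2\|x-y\|^2 .$$

We denote by $\tilde y_\alpha(x)$ the maximizer of $\tilde\Psi_\alpha(x,\cdot)$ over $\Omega(P(x))$, and by $\tilde V_\alpha(x)$ the maximum.

As before, an evaluation takes one projection and one strongly convex program per player. On $X$ we have $\tilde y_\alpha=\bar y_\alpha$.

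**Theorem 5.2** *Suppose that Assumption 1.1 holds, and let $0<\alpha<\beta$. Then:*

(a) *$\tilde V_\alpha-\tilde V_\beta$ is nonnegative on $\mathbb R^n$, and its zeros are exactly the solutions of the GNEP.*

(b) *$\tilde y_\alpha\in W^{1,2}_{\rm loc}(U)$.*

*Proof* (a) We use the argument of [3, Lemma 2.4 and Theorem 2.5]. Inserting each maximizer into the other maximization problem gives

$$\frac{\beta-\alpha}2\|x-\tilde y_\beta(x)\|^2\le\tilde V_\alpha(x)-\tilde V_\beta(x)\le\frac{\beta-\alpha}2\|x-\tilde y_\alpha(x)\|^2 .$$

At a solution, the right-hand side vanishes. Conversely, at a zero we have $x=\tilde y_\beta(x)\in\Omega(P(x))$, so $\pi_\nu(x)\in X$ for all $\nu$. The variational inequality for the projection yields

$$\|x^\nu-P(x)^\nu\|^2=\langle x-P(x),\pi_\nu(x)-P(x)\rangle\le0 .$$

Thus $x\in X$ and $x=\bar y_\beta(x)$, so $x$ is a solution.

(b) We have $\tilde y^\nu_\alpha=u\circ\pi_\nu$ with $u(q,z):=Y^\nu((q,z),z)$. Given a cube $Q\subseteq U$, apply Lemma 2.1 with compact neighbourhoods $B$ of $\pi_\nu(Q)$ and $E\subseteq D_\nu$ of $P(Q)^{-\nu}$. Then (4) holds near $\pi_\nu(Q)$ with the bounded Borel map

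$$T(q,z):=\xi((q,z),z)+L^2z .$$

The statement follows from Lemma 3.1. □

For the original map, we can now show that the example in Section 4 needs both coupled costs and an irregular strategy set.

**Corollary 5.3** *Suppose that Assumption 1.1 holds. Then $\bar y_\alpha\in W^{1,2}_{\rm loc}(U)$ in each of the following cases:*

(a) *For every $\nu$, the gradient $\nabla_{x^\nu}\theta_\nu$ does not depend on $x^{-\nu}$.*

(b) *The set $X$ is semialgebraic.*

*Proof* In case (a), $\bar y_\alpha=\tilde y_\alpha$.

In case (b), $P$ is semialgebraic. By cell decomposition [5], each component of the derivative of $P$ along a line is piecewise monotone, with a number of pieces bounded independently of the line. This derivative has norm at most 1. Its variation is therefore bounded by a constant $\Lambda$ independent of the line.

Let $Q\subseteq U$ be a cube of side $\rho$, and apply Lemma 2.1 with $B=Q$ and $E=P(Q)^{-\nu}$. Divide an axis-parallel segment of $Q$ by points $x_{(l)}$ at equal distance $\tau$. Put

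$$z_l:=P(x_{(l)})^{-\nu},\qquad d_l:=(z_{l+1}-z_l)/\tau,\qquad\xi_l:=\xi(x_{(l)},z_l).$$

The $d_l$ are averages of the derivative over consecutive intervals, so $\|d_l\|\le1$ and $\sum_l\|d_{l+1}-d_l\|\le\Lambda$. By (2) and summation by parts,

$$\sum_l\frac{\|\bar y^\nu_\alpha(x_{(l+1)})-\bar y^\nu_\alpha(x_{(l)})\|^2}\tau\le\sum_l\langle\xi_{l+1}-\xi_l,d_l\rangle+L^2\rho\le M(2+\Lambda)+L^2\rho .$$

The piecewise linear interpolants are thus bounded in $W^{1,2}$, and they converge uniformly as $\tau\downarrow0$. Hence $\bar y_\alpha^\nu$ belongs to $W^{1,2}$ on every such segment, with a uniform bound. Fubini's theorem completes the proof. □

## 6 Final remarks

Under Assumption 1.1 and the Slater condition, the optimal order of smoothness in $L^p$ of the best response $\bar y_\alpha$ from [3] is $\min\{2/3,\,1/2+1/(2p)\}$. The loss of a third of a derivative occurs only outside the interior of $X$. It disappears when the rivals' variables are projected in the costs as well as in the constraints.

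Three questions remain open. We do not know whether the logarithm in Corollary 3.3 is needed at $p=3$. We also do not know whether the loss can occur for finitely many twice continuously differentiable constraints without a constant rank condition; the constraints in Section 4 are nonsmooth. Finally, our example does not decide whether $\bar y_\alpha$ can fail to be differentiable on a subset of $U$ of positive measure.
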